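# THE LAGRANGEAN BOUND AS THE LIMIT OF SMALL CONVEX RELAXATIONS FOR PARTITIONING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Items of finitely many types are to be partitioned into groups, according to a fixed finite list of patterns that includes the singletons. The costs are bounded, and they single out a cluster containing $b_i$ items of type $i$, at most half of those available. We study linear and semidefinite relaxations whose constraints do not depend on which items form the cluster.

For every such system and every $b$, a relaxation of size $R$ exceeds the Lagrangean bound of the pattern program, on its worst cluster, by at most $O(\beta^{-\kappa}+R\,2^{-\beta^\kappa})$. Here $\beta=\min_i b_i$, and $\kappa>0$ depends only on the patterns. If the non-integer components of a basic optimal solution are all at least $\zeta$, the improvement is at most $O(R\,2^{-\kappa\zeta})$. This extends the known lower bounds for matching to all pattern systems. Applications to vehicle routing and plant location are given.

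## 1. INTRODUCTION

Let $V$ be a finite set of items, each of one of $d$ types, and let $a(S)\in\mathbb Z_+^d$ count the items of each type in $S\subseteq V$. Fix a finite set $\mathcal A$ of nonzero vectors in $\mathbb Z_+^d$, the *patterns*, which contains the unit vectors. Call $S$ a *group* if $a(S)\in\mathcal A$. With one variable per group, the partitioning problem is

$$(\mathrm P)\qquad \underset{x=0,1}{\text{Minimize}}\ \sum_S w_Sx_S\quad\text{subject to}\quad \sum_{S\ni j}x_S=1,\ \ j\in V .$$

Pricing out the equations gives

$$(\mathrm{PR}_\lambda)\qquad \underset{x=0,1}{\text{Minimize}}\ \sum_{j\in V}\lambda_j+\sum_S\Big(w_S-\sum_{j\in S}\lambda_j\Big)x_S .$$

The *Lagrangean bound* is the value of the problem (D) of choosing $\lambda$ to make this minimum as large as possible.

Geoffrion [7, Theorem 1] showed that the best bound from any Lagrangean relaxation is obtained by replacing the unpriced constraints with the convex hull of their integer solutions. He left the choice of those constraints to the modeler, and suggested that choices with the Integrality Property, such as the one above, are the less promising ones. This raises the question of how much can be gained by the best choice among all reformulations. We answer it for formulations having a small convex description, and for the following family of costs.

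A *cost rule* assigns a number $w(S,S')$ to each group $S$ and each $S'\subseteq S$, with

$$w(S,\emptyset)=0,\qquad w(S,S)=c(a(S)),\qquad |w(S,S')|\le W ,$$

where $c(a)$ is the cost of pattern $a$. A *cluster* $C\subseteq V$ determines the costs $w_S=w(S,S\cap C)$. One may picture the items of $C$ at one location and the others at a second location where service is free. For $b=a(C)$, the *pattern program* is

$$L(b)=\min\Big\{\sum_{a\in\mathcal A}c(a)y_a:\ \sum_{a\in\mathcal A}y_a\,a=b,\ y\ge0\Big\}. \tag{1}$$

Let $I(b)$ be the same minimum over integer $y$. We say that *splitting does not pay* if $w(S,S')\ge I(a(S'))$ always holds. In that case (P) has value $I(b)$, and the Lagrangean bound is $L(b)$ once $b$ is large.

Our result is that the duality gap $I(b)-L(b)$ survives almost intact in every relaxation of moderate size, provided the relaxation must serve all clusters with vector $b$, the components of $b$ are large, and $a(V)\ge2b$.

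The closest earlier work concerns matching. In the framework of Yannakakis [21], Rothvoss [18] proved that the matching polytope has no small linear description. Braun and Pokutta [3] showed that even a fixed fraction of the strength of the odd-set inequalities is out of reach, and a recent OpenAI preprint [14] proves this for semidefinite programs. For constraint satisfaction problems, general relaxations are known to be no stronger than certain hierarchies [6] [12] [13], and exponential semidefinite bounds for several other problems appear in [15]. We know of no earlier theorem that identifies the limiting bound for all pattern systems.

Several tools are borrowed. The plan of Secs. 3 and 4 is that of [14] for matching: Grigoriev's functional [9] on an expander is realized by cells, and the semidefinite factors are smoothed. As described in [15], this approach follows work of Kothari and Lin. The square-root smoothing in Sec. 3.3 should be credited to that line of work. Sec. 5 uses the symmetrization of [16] [17] and Špalek's interpolation at the squares [19]. What we add is the reduction of an arbitrary pattern system to three kinds of blocks, cells that handle these blocks, and the treatment of degenerate right-hand sides, which a congruence argument does not reach.

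The main theorem is stated in Sec. 2. Sec. 3 converts a small relaxation into an approximate sum of squares of low degree, and Secs. 4 and 5 use this to finish the proof. Sec. 6 draws consequences for other Lagrangean relaxations, for branching, and for the examples below.

### 1.1 Three Examples

**Example 1.** Activities of finitely many kinds compete for limited resources. Each activity has finitely many options, each option consumes a nonnegative integer vector of resources, and one option consumes nothing. Regard every activity and every unit of resource as an item. A pattern is an activity together with the resources for one option, priced at the cheapest such option, or an unused unit at cost zero. Then $I(b)$ is the optimal value. By [7, Theorem 1.C], $L(b)$ is the best bound obtainable by pricing out the resource constraints.

**Example 2.** There is one type. The patterns $1$ and $q$, with costs $1$ and $0$, describe matching in a $q$-uniform hypergraph; here $L(b)=0$ and $I(b)=b \bmod q$. The patterns $1,\dots,q$, all with cost $1$, describe vehicles of capacity $q$; here $L(b)=b/q$ and $I(b)=\lceil b/q\rceil$.

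**Example 3.** An item is a plant of capacity $q$ together with $q$ customers (type 1) or $q-1$ customers (type 2). Opening a plant of type 1 costs $1$, and plants of type 2 are free. An item may serve itself. Alternatively, a plant of type 1 may close and send one customer to each of $q$ plants of type 2. Thus
$$c(1,0)=1,\qquad c(0,1)=c(1,q)=0 .$$
For $b=(j,qj-1)$ we have $L(b)=1/q$ and $I(b)=1$. A variant with lower capacities appears in Sec. 6.2.

### 1.2 Notation and assumptions

The optimal value of a problem is written $v(\cdot)$. Throughout, $b$ is a positive integer vector, $a(V)\ge2b$, and all clusters satisfy $a(C)=b$. Constants in $O(\cdot)$ depend only on $\mathcal A$ and $W$. Matrix norms are Frobenius norms, and $(x)_j=x(x-1)\cdots(x-j+1)$.

A *relaxation of size* $R\ge1$ consists of:

- a set $Q$ defined by linear equations and one linear matrix inequality of order $R$;
- a point $p(x)\in Q$ for each feasible solution $x$ of (P);
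- for each cluster $C$, an affine function $f_C$ such that $f_C(p(x))$ is the cost of $x$ under $C$.

The set $Q$ and the points $p(x)$ may depend on $V$, $b$ and the cost rule, but not on $C$. Linear programs with $R$ inequalities and any number of auxiliary variables are a special case. The *gain* of the relaxation is

$$\varepsilon=\min_C\ \inf_Q f_C\ -\ L(b).$$

We use the standard factorization theorem ([4]; also [15, Theorem 2.4]). If $\inf_Qf_C\ge\tau$ for all $C$, then there are positive semidefinite (psd) matrices $A_C$, $B_x$ of order $R+1$ with

$$(\text{cost of }x\text{ under }C)-\tau=\operatorname{tr}(A_CB_x). \tag{2}$$

## 2. THE LIMIT THEOREM

Let $\bar y$ be a basic optimal solution of (1), and let $\theta$ be a basic optimal dual solution. Put $\beta=\min_ib_i$. Let $\zeta$ be the smallest non-integer component of $\bar y$, or $\infty$ if there is none.

**Theorem 1.** There is a constant $\kappa>0$, depending only on $\mathcal A$, such that the following hold under the assumptions of Sec. 1.2.

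A. If splitting does not pay, then $v(\mathrm P)=I(b)$ and $v(\mathrm D)\ge L(b)$ for every cluster. Equality holds if $a\le b$ for all $a\in\mathcal A$.

B. Every relaxation of size $R$ has gain $\varepsilon\le O(R\,2^{-\kappa\zeta})$.

C. Every relaxation of size $R$ has gain $\varepsilon\le O(\beta^{-\kappa}+R\,2^{-\beta^\kappa})$.

*Proof of Part A.* Partitioning $C$ optimally and $V\setminus C$ into singletons gives $v(\mathrm P)\le I(b)$. The reverse inequality follows from the subadditivity of $I$.

Give each item of $C$ the multiplier $\theta_i$ of its type, and give the other items multiplier $0$. Since $w(S,S')\ge I(a(S'))\ge\theta a(S')$, all coefficients in $(\mathrm{PR}_\lambda)$ are nonnegative. Its value is therefore $\theta b=L(b)$.

If all patterns fit in $C$, spread $\bar y_a$ evenly over the groups of pattern $a$ in $C$, and use singletons outside. This fractional solution of (P) costs $L(b)$, so $v(\mathrm D)\le L(b)$. QED

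Parts B and C are proved in Secs. 4 and 5. We first explain what they say.

The bound $v(\mathrm D)$ is the value of the ordinary linear relaxation of (P), whose size is polynomial in $|V|$. Part C shows that any fixed improvement on it requires size $2^{\beta^{\Omega(1)}}$. This is true of each large $b$ separately, whatever the patterns and costs.

Part B is sharper when $\zeta$ is large. Along any ray $b=jb_0$ one may take $\bar y=j\bar y_0$, so that $\zeta=\Omega(j)$. Relaxations of subexponential size then have at most an exponentially small gain. When $a(V)=2b$ the order of this exponent cannot be improved, since one inequality per cluster gives an exact relaxation of size at most $2^{|V|}$. For Example 2 with $q=2$, Part B is in substance the theorem of [14].

In Example 3, on the other hand, $\bar y$ has the component $1/q$ however large $b$ may be. Such degeneracy is natural in the presence of fixed charges, and it is the reason for Part C.

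## 3. FROM A RELAXATION TO A SUM OF SQUARES

Assume from now on that $\varepsilon>0$. Since $\varepsilon\le I(b)-L(b)$, the vector $\bar y$ is not integral.

### 3.1 Atoms and blocks

Let $q\ge2$ be the least common denominator of the components of $\bar y$. It divides a basis determinant, so it is bounded in terms of $\mathcal A$. Also $\theta=O(1)$.

Call a vector *free* if it is a nonnegative integer combination of patterns with $\bar y_a>0$. These patterns satisfy $c(a)=\theta a$. Let $\ell$ be the largest number of items in a pattern, and put

$$g^+=\sum_a(\bar y_a-\lfloor\bar y_a\rfloor)\,a,\qquad u=d\ell\!\!\sum_{a:\ \bar y_a\ge\beta/(d\ell)}\!\!a,\qquad g^-=u-g^+ .$$

The vector $g^+=b-\sum\lfloor\bar y_a\rfloor a$ is integral and nonzero, with components in $[0,d\ell)$. At most $d$ components of $\bar y$ are positive, so every type occurs in a pattern with $\bar y_a\ge\beta/(d\ell)$. Hence $g^->0$.

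The vectors $qg^+$ and $u$ are free. Comparing coefficients shows that, for integers $j\ge0$,

$$b-g^+-jqg^+\ \text{ is free if } jq\le\zeta,\qquad b-g^+-ju\ \text{ is free if } j\le\beta/(d\ell)^2. \tag{3}$$

The case $j=0$ gives $\varepsilon\le I(b)-L(b)=O(1)$. We may therefore assume that $\zeta$ is large in Part B and that $\beta$ is large in Part C.

A *positive atom* is a set of items with vector $g^+$, and a *negative atom* is one with vector $g^-$. There are three kinds of *blocks*:

- a *bundle* consists of $q$ positive atoms;
- a *pair* consists of one atom of each sign;
- a *stray* is a single negative atom.

Fix a partition of each block into groups. Use patterns with $\bar y_a>0$ for bundles and pairs, and singletons for strays. The *excess* of a block under $C$ is the sum over its groups of
$$w(S,S\cap C)-\theta a(S\cap C).$$
It is $O(1)$, it depends only on the part of the block inside $C$, and it vanishes if that part is empty. A bundle or pair contained in $C$ has excess $0$. A stray contained in $C$ has a fixed excess $c^-\ge0$.

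### 3.2 Cells

A *design* has $t$ *cells* and an integer parameter $k$. Each cell is a set of signed positions for atoms. It consists of $2k$ *inner blocks*, either all bundles or all pairs, and at most $\sqrt k$ further positions called *terminals*. Terminals have only signs that occur in the inner blocks. The terminals of all the cells together are partitioned into blocks called *links*.

Cell $v$ has a finite set $Z_v$ of *states*. A state specifies some terminals of the cell and an integer $k'$ with $|k'-k|\le\sqrt k$. These terminals, together with $k'$ inner blocks, contain a certain number of positions of each sign. We require that these numbers be the same for all states of the cell.

Give each cell its own atoms, one for each position and of the same sign. Let $X_v$ be the family of sets of atoms of cell $v$ having the numbers of each sign just described. An *arrangement* $m$ of the cell is a sign-preserving bijection from its positions to its atoms.

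An arrangement $m$ and a state $z$ determine a random member of $X_v$: take the specified terminals and $k'$ uniformly chosen inner blocks, and apply $m$. Write $P_{m,z}f$ for the expectation of $f$ under this distribution, and $\mathbb Ef$ for its uniform mean on $X_v$.

**Lemma 1.** There are $\delta>0$ and $k_0$, depending only on $q$, with the following property. If $k\ge k_0$, then for every state $z$ and every function $f$ from $X_v$ to a Euclidean space,

$$\mathbb E_m\|P_{m,z}f-\mathbb Ef\|^2\le k^{-\delta}\,\mathbb E\|f\|^2 ,$$

where $m$ is uniformly distributed.

*Proof.* It suffices to treat real $f$ with mean zero. The left side is then $\mathbb E f(U)f(U')$, where $U$ and $U'$ are independent samples taken with the same $m$.

Let $J$ count the inner blocks chosen for $U$ but not for $U'$. It is hypergeometric with mean $k/2+O(1)$. By Hoeffding's inequality, it lies within $x\sqrt k$ of its mean except with probability $2e^{-x^2}$. Fix such a value of $J$, where $1\le x=O(\sqrt{\log k})$.

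Consider a sign that occurs $p\in\{1,q\}$ times in each inner block. The cell has $n=2kp+O(\sqrt k)$ atoms of this sign. Of these, $h=kp+O(\sqrt k)$ lie in $U$, and $\Delta=pJ$ lie in $U\setminus U'$. Since $m$ is uniform, the two $h$-sets are uniformly distributed subject to this difference, independently for the two signs.

Let $T$ be the symmetric stochastic matrix that moves an $h$-set to a random $h$-set at difference $\Delta$. We use the standard estimates
$$\binom nh\le \frac{2^n}{\sqrt n},\qquad \binom h\Delta\ge \frac{2^{h-(h-2\Delta)^2/h}}{\sqrt{2h}}.$$
They give, for a constant $K$ depending on $q$,

$$\operatorname{tr}T^2=\binom nh\Big/\left[\binom h\Delta\binom{n-h}\Delta\right]\le\sqrt n\;2^{Kx^2}.$$

Now apply the multiplicity argument familiar from [8]. Each eigenspace of $T$ on the functions of mean zero is a representation of the symmetric group $S_n$. It does not contain the trivial representation. Nor does it contain the sign representation, since every $h$-set is fixed by a transposition. Its dimension is therefore at least $n-1$ when $n\ge5$.

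Take $x^2=(\log_2k)/(4K)$. All eigenvalues of $T$ on functions of mean zero are then $O(k^{-1/8})$ in absolute value. The same holds for the tensor product of the matrices of the two signs. Hence
$$\mathbb Ef(U)f(U')\le\big(2e^{-x^2}+O(k^{-1/8})\big)\,\mathbb Ef^2,$$
which proves the lemma. QED

All members $U$ of $X=\prod_vX_v$ contain the same vector of items. We say that the design *fits* if $b$ minus this vector is free, and all the atoms together have vector at most $b$.

Suppose the design fits. Since $a(V)\ge2b$, we can choose in $V$, disjointly, all the atoms and a further set $F$ having that free vector. Each $U\in X$ then defines a cluster, consisting of $F$ and the atoms of $U$.

Each family of arrangements $m=(m_1,\dots,m_t)$ defines a solution of (P). The inner blocks and links are partitioned as in Sec. 3.1, the set $F$ is partitioned into patterns with $\bar y_a>0$, and the remaining items are singletons. The cost of this solution under any of our clusters is $\theta b=L(b)$ plus the total excess of the blocks. Thus (2), with $\tau=L(b)+\varepsilon$, gives

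$$\operatorname{tr}(A_UB_m)=(\text{total excess})-\varepsilon\le O(tk). \tag{4}$$

For $z\in Z=\prod_vZ_v$, let $e_m(z)$ be the total excess of the links when exactly the terminals specified by $z$ lie in the cluster. Sampling each cell according to $P_{m_v,z_v}$ splits no inner block. Writing $P_{m,z}$ for the product of these averages, we obtain

$$\operatorname{tr}\big((P_{m,z}A)B_m\big)=e_m(z)-\varepsilon. \tag{5}$$

### 3.3 The transfer theorem

Identify each $Z_v$ with an abelian group, and let $\chi_\alpha$ run over the characters of $Z$. The *degree* $|\alpha|$ is the number of cells on which $\chi_\alpha$ is nontrivial. A function has degree at most $r$ if it is a combination of characters of degree at most $r$.

**Theorem 2.** Suppose that the design fits and that $|Z_v|\le s$ for all $v$. Let $1\le r\le t$ and $N\ge1$. Let $\tilde{\mathbb E}$ be a linear functional on the complex functions on $Z$ such that

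$$\tilde{\mathbb E}|p|^2\ge0\ \text{ if }\deg p\le r,\qquad |\tilde{\mathbb E}\chi_\alpha|\le N^r\ \text{ for all }\alpha .$$

Put $\rho=24Nst/r$. If $k\ge k_0$ and $k^\delta\ge\rho^6$, then for some $m$

$$\operatorname{Re}\tilde{\mathbb E}(e_m-\varepsilon)\ge-O(Rtk\,2^{-r/2}).$$

*Proof.* **Step 1: scaling** (cf. [5]). Restrict all factors to the sum of the ranges of the $A_U$. Choose a matrix of largest determinant in the convex hull of the $A_U$, and make it the identity by a congruence. Apply the inverse transpose congruence to the $B_m$, so that (4) is preserved.

Differentiating the determinant in the direction of $A_U$ gives $\operatorname{tr}A_U\le R+1$. Moreover, $\operatorname{tr}B_m$ is a convex combination of the numbers (4). Hence $\|A_U\|\le R+1$ and $\|B_m\|=O(tk)$.

**Step 2: one cell.** Hermitian psd matrices $S$, $T$ satisfy

$$\|(S-T)^2\|\le\|S^2-T^2\|. \tag{6}$$

Indeed, if $\xi$ is a unit eigenvector of $S-T$ with eigenvalue $\mu$, then
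$$|\xi^*(S^2-T^2)\xi|=|\mu|\,\xi^*(S+T)\xi\ge\mu^2 .$$
Squaring and summing over an orthonormal eigenbasis gives (6).

Let $\Phi$ be a psd-valued function on one $Z_v$, and expand $\Phi(z)^{1/2}=\sum_\alpha\chi_\alpha(z)S_\alpha$. Let $\mathcal L\Phi$ be the psd block matrix with blocks $\rho^{|\alpha|+|\gamma|}S_\alpha^*S_\gamma$; here degrees are $0$ or $1$. Then

$$\Phi(z)=\sum_{\alpha,\gamma}\overline{\chi_\alpha(z)}\chi_\gamma(z)\,\rho^{-|\alpha|-|\gamma|}(\mathcal L\Phi)_{\alpha\gamma}. \tag{7}$$

We claim that, for every psd matrix $\Phi_0$,

$$\|\mathcal L\Phi\|\le\|\Phi_0\|+\rho^2\,\mathbb E_z\|\Phi(z)-\Phi_0\|. \tag{8}$$

The identity $\|M^*M\|=\|MM^*\|$ and Parseval's identity give

$$\|\mathcal L\Phi\|=\Big\|\mathbb E_z\Phi(z)+(\rho^2-1)\sum_{\alpha\ne0}S_\alpha S_\alpha^*\Big\| .$$

Parseval's identity also gives
$$0\preceq\sum_{\alpha\ne0}S_\alpha S_\alpha^*\preceq\mathbb E_z\big(\Phi(z)^{1/2}-\Phi_0^{1/2}\big)^2 .$$
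The norm is monotone on psd matrices, so (6) and the triangle inequality yield (8).

**Step 3: all cells.** Start from $\Gamma_0(U_1,\dots,U_t)=A_U$ and define

$$\Gamma_j(m_1,\dots,m_j;U_{j+1},\dots,U_t)=\mathcal L\big(z\mapsto P_{m_j,z}\Gamma_{j-1}\big),$$

where $P_{m_j,z}$ averages over $U_j$.

Apply (8) with $\Phi_0$ equal to the uniform mean of $\Gamma_{j-1}$ over $U_j$. By Lemma 1 and Minkowski's inequality, each step multiplies the root mean square of the norm by at most $1+\rho^2k^{-\delta/2}\le1+1/\rho$. Hence some $m$ satisfies
$$\|\Gamma_t(m)\|\le(R+1)e^{t/\rho}\le(R+1)e^{r/24}.$$

The right side of (7) is linear in $\mathcal L\Phi$, so it commutes with averaging over the later cells. Using (7) once for each cell, and then (5), we obtain

$$e_m-\varepsilon=\sum_{\alpha,\gamma}\overline{\chi_\alpha}\chi_\gamma\,\rho^{-|\alpha|-|\gamma|}G_{\alpha\gamma},\qquad G_{\alpha\gamma}=\operatorname{tr}\big(\Gamma_t(m)_{\alpha\gamma}B_m\big). \tag{9}$$

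The sum is now over the characters of $Z$. The matrix $G$ is psd, and its entries are $O(Rtk\,e^{r/24})$.

**Step 4: truncation.** The terms of (9) with $|\alpha|,|\gamma|\le r$ add up to a sum of functions $|p|^2$ with $\deg p\le r$. On these, $\tilde{\mathbb E}$ is nonnegative.

Every other term has $|\alpha|+|\gamma|>r$, and so
$$N^r\rho^{-|\alpha|-|\gamma|}\le2^{-r}(2N/\rho)^{|\alpha|+|\gamma|}.$$
Furthermore,
$$\sum_{\alpha,\gamma}(2N/\rho)^{|\alpha|+|\gamma|}\le(1+2Ns/\rho)^{2t}\le e^{r/6}.$$
These terms therefore contribute at most $O(Rtk\,2^{-r}e^{5r/24})\le O(Rtk\,2^{-r/2})$ in absolute value. QED

## 4. THE NONDEGENERATE CASE

This section proves Part B, using positive atoms and bundles only.

### 4.1 The design

For large $r$ put $t=150r$. Take a cubic graph on $t$ nodes in which every set $S$ of at most $t/2$ nodes is left by at least $|S|/6$ edges. Such graphs exist for all large even $t$ [2]. Orient the edges arbitrarily and mark one node $o$. Let $\iota_v$ be $1$ for $v=o$ and $0$ otherwise.

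There is one cell per node. Each edge has $q-1$ numbered links, each with one terminal in the tail cell and $q-1$ terminals in the head cell. The states of cell $v$ are

$$Z_v=\Big\{(z_{ve})_{e\ni v}\in\mathbb Z_q^3:\ \sum_ez_{ve}=\iota_v\Big\}.$$

For each edge $e$ at $v$, a state specifies the cell's terminals in the first $j$ links of $e$, where $0\le j<q$. Here $j\equiv z_{ve}$ if $v$ is the tail and $j\equiv-z_{ve}$ if $v$ is the head. In either case the number of terminals specified for $e$ is congruent to $z_{ve}$ modulo $q$. We may thus choose $k'$ so that the members of $X_v$ have $kq+\iota_v$ atoms.

If $e$ joins $v$ to $v'$ and $z_{ve}+z_{v'e}=0$, then no link of $e$ is split. Hence $e_m$ is a sum over the edges of functions of $(z_{ve},z_{v'e})$, each vanishing when $z_{ve}+z_{v'e}=0$.

### 4.2 The functional

Let $\omega=e^{2\pi i/q}$. For any labeling $\alpha=(\alpha_{ve})$ by elements of $\mathbb Z_q$, put $\chi_\alpha(z)=\omega^{\sum\alpha_{ve}z_{ve}}$. For an edge $e$ from $v$ to $v'$, and a $\mathbb Z_q$-valued function $\phi$ on the nodes, put

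$$(\partial\alpha)_e=\alpha_{ve}-\alpha_{v'e},\qquad(\nabla\phi)_e=\phi_v-\phi_{v'} .$$

Suppose that $\alpha$ is supported on at most $2r$ nodes and that $\partial\alpha=\nabla\phi$. Then at most $6r$ edges join different level sets of $\phi$. If every level set had at most $t/2$ nodes, there would be at least $t/12>6r$ such edges. So one level set has more than $t/2$ nodes, and its complement has at most $36r<t/4$.

After subtracting a constant, we have a solution supported on fewer than $t/4$ nodes. It is unique because the graph is connected, and we call it $\phi^\alpha$. Put $\operatorname{val}(\alpha)=\omega^{\phi^\alpha_o}$. If $\partial\alpha=\nabla\phi$ has no solution, put $\operatorname{val}(\alpha)=0$.

Choose one edge at each node, and identify $Z_v$ with $\mathbb Z_q^2$ through the other two coordinates. The characters are then the $\chi_\alpha$ whose labels vanish at the chosen places. Define $\tilde{\mathbb E}\chi_\alpha=\operatorname{val}(\alpha)$ for characters of degree at most $2r$, and $\tilde{\mathbb E}\chi_\alpha=0$ for the others. Clearly $\tilde{\mathbb E}1=1$, and we may take $N=1$. Three further properties are needed.

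(i) *The formula $\tilde{\mathbb E}\chi_\alpha=\operatorname{val}(\alpha)$ holds for every labeling supported on at most $2r$ nodes.*

Let $\psi_v$ be the label at the chosen place of $v$. Subtracting $\psi_v$ from all labels at $v$ gives a character $\chi_{\alpha'}$, with $\chi_\alpha=\omega^{\psi_o}\chi_{\alpha'}$ and $\partial\alpha=\partial\alpha'+\nabla\psi$. Either both values are zero, or $\phi^\alpha-\phi^{\alpha'}-\psi$ is constant. In the second case this function is supported on fewer than $t$ nodes, so it is zero. In both cases $\operatorname{val}(\alpha)=\omega^{\psi_o}\operatorname{val}(\alpha')$.

(ii) *$\tilde{\mathbb E}|p|^2\ge0$ if $p=\sum p_\alpha\chi_\alpha$ has degree at most $r$.*

Call two characters $\alpha$, $\gamma$ of degree at most $r$ equivalent if $\partial(\gamma-\alpha)$ has the form $\nabla\phi$. Choose a representative $\alpha_0$ of each class. Within a class,
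$$\phi^{\gamma-\alpha}=\phi^{\gamma-\alpha_0}-\phi^{\alpha-\alpha_0},$$
because the difference of the two sides is constant and is supported on fewer than $3t/4$ nodes. Therefore
$$\tilde{\mathbb E}|p|^2=\sum_{\text{classes}}\Big|\sum_{\alpha\text{ in the class}} p_\alpha\operatorname{val}(\alpha-\alpha_0)\Big|^2\ge0 .$$

(iii) *$\tilde{\mathbb E}e_m=0$.*

Expand the term of one edge as $\sum_{i,j}f_{ij}\,\omega^{iz_{ve}+jz_{v'e}}$. It vanishes when $z_{v'e}=-z_{ve}$, so the $f_{ij}$ with any given value of $i-j$ sum to zero. By (i), the value of $\tilde{\mathbb E}$ on each exponential depends only on $i-j$.

*Proof of Part B.* We have $s=q^2$ and $\rho=3600q^2$, so $k$ may be a sufficiently large constant depending on $q$. The design has at most $3tkq$ atoms, and each $U\in X$ has vector $g^++tkq\,g^+$. By (3), the design fits if $3tkq\le\zeta$. Take $r=\lfloor\zeta/(450kq)\rfloor$. Theorem 2 gives
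$$\varepsilon\le O(Rr\,2^{-r/2})\le O(R\,2^{-\kappa\zeta}).$$
QED

## 5. THE GENERAL CASE

When $\zeta$ is small, a cluster need not have room for many bundles. It always has room for many pairs. We therefore use pairs as inner blocks, and build a functional that assigns total weight close to $1/q$ to the bundles.

### 5.1 The design

For $r\ge1$ put

$$M=r+1,\qquad H=32qM^5,\qquad n=5q^2HM^3 .$$

Take $n+1$ positive nodes and $n$ negative nodes. Define bundles, pairs and strays of nodes just as for atoms. A partition of the nodes into blocks with $h$ bundles has $qh-1$ strays and $n+1-qh$ pairs. Every integer $h$ with $1\le h\le(n+1)/q$ is possible.

There is one cell per node, so $t=2n+1$. For each block $B$ of nodes create a link of the same kind, with one terminal in the cell of each node of $B$. A state of cell $v$ is a block containing $v$. It specifies the single corresponding terminal, and $k'=k$. A cell has at most $s=n^q$ states, which we identify with a cyclic group in any manner.

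Each partition of the nodes gives a point $z\in Z$. At that point, the links of its blocks lie wholly in the cluster and all other links lie wholly outside. Hence

$$e_m(z)=c^-(qh-1). \tag{10}$$

Let $\mathbb E_h$ denote the uniform average over the partitions with $h$ bundles.

### 5.2 Averages of squares

**Lemma 2.** Let $p$ be a real function of degree at most $r$. Then, simultaneously for all possible $h$, the number $\mathbb E_hp^2$ is a finite sum of terms

$$\varphi(h)=(h)_i\,(qh-1)_j\,(n+1-qh)_l\;\sigma(h)^2, \tag{11}$$

where $i+j+l\le2qr$ and $\sigma$ is a real polynomial of degree at most $r$.

*Proof.* Let $\mathcal P$ be the space of functions on partitions spanned by the indicators of the events that at most $r$ prescribed blocks all occur. The restriction of $p$ to partitions lies in $\mathcal P$. The group $S_{n+1}\times S_n$ acts on this space.

Fix a set $T$ of $qr$ nodes of each sign. Call a function *$T$-symmetric* if it is invariant under the permutations fixing $T$ pointwise. Each spanning indicator is a translate of a $T$-symmetric one. By equivariant projection, every irreducible constituent of $\mathcal P$ therefore contains a nonzero $T$-symmetric vector.

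Write $\mathcal P=\bigoplus_\mu Y_\mu\otimes K_\mu$, where the $Y_\mu$ are the distinct irreducible representations and the group acts trivially on $K_\mu$. The $Y_\mu$ are absolutely irreducible. By Schur's lemma, each invariant form $(p,p')\mapsto\mathbb E_hpp'$ is a direct sum of products of a fixed invariant inner product on $Y_\mu$ with a form on $K_\mu$.

Expand $p=\sum y_{\mu\nu}\otimes p_{\mu\nu}$ using orthonormal bases of the $Y_\mu$, and let $y_\mu\in Y_\mu$ be a $T$-symmetric unit vector. Then
$$\mathbb E_hp^2=\sum_{\mu,\nu}\mathbb E_h(y_\mu\otimes p_{\mu\nu})^2\quad\text{for all }h .$$
So we may assume that $p$ itself is $T$-symmetric.

The *trace* of a partition on $T$ lists the nonempty intersections of its blocks with $T$, each marked with the kind of its block. The trace and $h$ determine the partition up to permutations fixing $T$. They therefore determine the value of $p$.

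Suppose a trace involves $i$ bundles, $j$ strays and $l$ pairs, so that $i+j+l\le2qr$. Its probability is
$$(h)_i\,(qh-1)_j\,(n+1-qh)_l$$
times a nonnegative constant independent of $h$. To see this, place the nodes of $T$ at random in a fixed partition with $h$ bundles, and count the ways to choose the blocks they meet.

Now require in addition that at most $r$ prescribed blocks occur. The joint event is either impossible or is a trace on a larger set of nodes, involving at most $r$ more blocks. Dividing the two probabilities leaves a polynomial in $h$ of degree at most $r$. The value of $p$ on a given trace equals its conditional expectation, so it too is such a polynomial wherever the trace has positive probability. Summing over traces gives (11). QED

### 5.3 The functional

The excess (10) vanishes at $h=1/q$, which suggests evaluating the averages there. This fails because $(h)_i$ may be negative at that point when $i\ge2$. However, such factors grow at least quadratically in $h$, while the excess grows linearly. A little weight on distant values of $h$ therefore restores positivity at small cost.

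Let $\pi_1,\dots,\pi_{3qr+1}$ be the Lagrange weights that evaluate a polynomial of degree at most $3qr$ at $1/q$ from its values at $1,\dots,3qr+1$. Put $h_\nu=H\nu^2$ and $\eta=32M/H^2$, and define

$$\tilde{\mathbb E}=\sum_{h=1}^{3qr+1}\pi_h\mathbb E_h+\eta\sum_{\nu=1}^M\mathbb E_{h_\nu}.$$

All the values of $h$ used are at most $(n+1)/q$. We have
$$|\pi_h|\le\prod_{j\ne h}\frac j{|j-h|}=\binom{3qr+1}h$$
and $\eta M\le1$. Hence $|\tilde{\mathbb E}\chi_\alpha|\le2^{3qr+1}$, and we may take $N=16^q$.

**Lemma 3.** $\tilde{\mathbb E}|p|^2\ge0$ whenever $\deg p\le r$.

*Proof.* Treat the real and imaginary parts of $p$ separately. Each term (11) has degree at most $2qr+2r\le3qr$. By Lemma 2 it suffices to show that

$$\varphi(1/q)+\eta\sum_\nu\varphi(h_\nu)\ge0 .$$

All $\varphi(h_\nu)$ are nonnegative. If $j\ge1$ then $\varphi(1/q)=0$, and if $j=0$ and $i\le1$ then $\varphi(1/q)\ge0$. So let $j=0$ and $i\ge2$. In this case

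$$|\varphi(1/q)|\le i!\,(n)_l\,\sigma(1/q)^2 .$$

Interpolate $\sigma$ at $h_1,\dots,h_M$. The Lagrange weight of $h_\nu$ at the point $1/q$ has absolute value at most

$$\prod_{\mu\ne\nu}\frac{\mu^2}{|\mu^2-\nu^2|}=\frac{2\,(M!)^2}{(M-\nu)!\,(M+\nu)!}\le2 .$$

Consequently $\sigma(1/q)^2\le4M\sum_\nu\sigma(h_\nu)^2$.

Since $2\le i\le H-2$, we have $(h_\nu)_i\ge i!\binom H2\ge i!\,H^2/4$. Since $l\le2qM$ and $h_\nu\le HM^2$, we also have

$$\frac{(n+1-qh_\nu)_l}{(n)_l}\ge1-\frac{l\,qh_\nu}{n-l}\ge\frac12 .$$

Combining these estimates,
$$\sum_\nu\varphi(h_\nu)\ge\frac{H^2}{32M}\;i!\,(n)_l\,\sigma(1/q)^2\ge\frac{|\varphi(1/q)|}{\eta}.$$
QED

*Proof of Part C.* We have $\tilde{\mathbb E}1\ge1$. By (10),

$$\tilde{\mathbb E}e_m=c^-\eta\sum_\nu(qh_\nu-1)\le c^-\eta\,qHM^3=c^-/M .$$

The quantities $t$, $s$ and $\rho$ are bounded by polynomials in $r$. So is the least integer $k\ge\max(k_0,s^2,\rho^{6/\delta})$.

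The design has at most $3tk$ atoms of each sign, and each $U\in X$ has vector $g^++(tk+n)u$. By (3), it fits if $3tk\le\beta/(d\ell)^2$. For large $\beta$ this allows $r\ge\beta^{2\kappa}$, provided $\kappa$ is small enough in terms of $\mathcal A$. Theorem 2 now gives

$$\varepsilon\le c^-/M+O(Rtk\,2^{-r/2})\le O(\beta^{-\kappa}+R\,2^{-\beta^\kappa}).$$
QED

## 6. CONSEQUENCES

### 6.1 Other Lagrangean relaxations, cuts and branching

Reformulate (P) as a bounded mixed integer linear program, in any variables, with the constraints and the encoding of solutions independent of the cluster. Price out $R_1$ inequalities and any number of equations. Suppose the convex hull of the remaining solutions is the projection of a linear or semidefinite system of size $R_2$.

By [7, Theorem 1.C], the best resulting bound is that of a relaxation of size $R_1+R_2$, so Theorem 1 applies. The number $R_2$ is polynomial for network flows, spanning trees, and knapsacks with polynomially bounded weights.

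The Lagrangean cuts of [7, Sec. 4.1] depend on the costs, but they cannot raise this bound. Such a cut reads $g(x)\le cx$, where the affine function $g$ is at most the Lagrangean objective at every solution of the subproblem. That inequality persists on the convex hull, so the convexified program already satisfies the cut.

Shallow branching is covered as well.

**Corollary 1.** Suppose that $\nu$ coordinates of a relaxation of size $R$ are $0$ or $1$ at every point $p(x)$. Improve the bound by branching on these coordinates to depth at most $h$, with a tree that may depend on the cluster. Then Parts B and C hold for the improved bound, with $R$ replaced by $(R+1)(2\nu+1)^h$.

*Proof.* There are at most $(2\nu+1)^h$ partial assignments of at most $h$ coordinates. For each, apply (2) to the restricted relaxation, the solutions consistent with the assignment, and the clusters for which it is a leaf. Use zero factors for all other solutions and clusters.

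Each solution reaches exactly one leaf of each tree. The block-diagonal sums of these factors therefore satisfy (2), which is all that the proof of Theorem 1 requires. QED

### 6.2 The examples

For Example 1, Theorem 1 applies directly. If every kind of activity and resource is plentiful in the cluster, a small cluster-independent relaxation cannot guarantee appreciably more than the bound from pricing out the resources.

For Example 2, consider routing with $n$ customers of unit demand, an unlimited fleet, and a fixed capacity $q\ge2$. The rounded capacity inequalities say that the routes cross the boundary of each customer set $C$ at least $2\lceil|C|/q\rceil$ times.

**Corollary 2.** For fixed $q\ge2$, every linear or semidefinite relaxation of this routing problem whose projection on the edge variables satisfies all rounded capacity inequalities has size $2^{\Omega(n)}$.

*Proof.* Fix a route for each group $S$, and let $w(S,S')$ be half the number of times it crosses the boundary of $S'$. Choose $b\equiv1\pmod q$ with $n/2-q<b\le n/2$. Then $\zeta=b/q$ and the gain is at least $1-1/q$. Apply Part B. QED

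For Example 3, Kolliopoulos and Moysoglou proved lower bounds for formulations in the natural variables, using costs of our two-location kind [10]. They also treated certain restricted families of relaxations with upper or lower capacities [11]. A linear program of exponential size has bounded gap for upper capacities [1], and uniform lower capacities admit a constant-factor algorithm [20]. Both versions of the problem are special cases of Part C.

**Corollary 3.** Consider metric plant location with $n$ unit customers and either (a) a uniform upper capacity, or (b) a uniform lower capacity and no opening costs. For each $\alpha>1$ there is $\kappa'>0$ such that the following holds for infinitely many $n$, with suitable capacity and number of plants. Every linear or semidefinite relaxation that has cost-independent constraints, and always attains at least $1/\alpha$ of the optimum, has size at least $2^{n^{\kappa'}}$.

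*Proof.* In both cases take $a(V)=2b$.

(a) Use Example 3 with $q>\alpha$ and $b=(j,qj-1)$. Put the cluster at one point. Put everything else at distance $1$ from it, with no opening costs. The cluster has one more customer than its free plants can serve, so the optimum is at least $1$. On the other hand, $L(b)=1/q$.

(b) Take $q>2\alpha$ and lower capacity $qj+1$. A *site* is a plant with some co-located customers. An item of type 1 consists of a short site with $qj$ customers and a companion site with $qj+1$. An item of type 2 is a site with $qj+2$ customers. Distinct sites in the cluster are at distance $1/(qj)$. All other sites coincide at a point at distance $1$ from them. The patterns are as follows.

- $(0,1)$ serves itself at cost $0$.
- $(1,1)$ moves the surplus customer to the short site, at cost $1/(qj)$.
- $(i,0)$, for $1\le i\le q$, closes one short site. It sends one of that site's customers to each other short site and the rest to its companion, at cost $1$.

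The pattern list does not depend on $j$, and we may take $W=q$. For $b=(j+1,j)$ we have $L(b)\le2/q$. The cluster is one customer short of supporting all its plants. Every solution therefore closes one of them or imports a customer, and so costs at least $1$.

In either case, the assumed relaxation has gain bounded away from zero as $j\to\infty$. Since $\beta\ge j$ and $n=O(j^2)$, Part C gives the result. QED

## 7. CONCLUSION

Geoffrion's theorem identifies what a given Lagrangean relaxation achieves. For partitioning with fixed patterns and bounded cluster costs, Theorem 1 identifies what all small cluster-independent convex relaxations can guarantee. Up to a vanishing error, it is the bound of the simplest Lagrangean relaxation, one that has the Integrality Property.

This is a statement about formulations and not about computational difficulty, since for fixed patterns $I(b)$ is an integer program of fixed dimension. Its hypotheses show where an improvement must come from. One can use a tractable subproblem with no small convex description, such as nonbipartite matching. One can also generate rounding cuts after seeing the costs, or branch deeply or on general disjunctions.

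We have not determined the best exponent in Part C. Nor have we treated pattern lists that grow with the problem, as in cutting stock with arbitrary widths.
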